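# Tail Index Estimation under Contaminated Censoring: Identification and Exact Minimax Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the tail index of a Pareto-type distribution when the lifetimes are clean but a fraction $\epsilon$ of the censoring times is contaminated and may depend on the lifetimes in any way. We first characterize, by explicit inequalities, all lifetime distributions compatible with the law of the observations. We then determine the minimax accuracy for the tail index, including its constant, for every censoring level and every sequence $\epsilon_n\to0$. If $p$ is the proportion of uncensored extremes and $-\rho$ the second-order parameter, the rate is the larger of $n^{-\rho p/(1+2\rho p)}$ and $\epsilon^{\rho p/(\rho p+1-p)}$. In particular, $\sqrt n$ informative censoring times are asymptotically harmless exactly when $p>1/2$. The constant is approached arbitrarily closely by weighted Hill-type estimators with an added pseudo-count. The minimum density power divergence (MDPD) estimator with tuning parameter $\alpha$ attains the rate in all regimes exactly when $p>1/(2+\alpha(1+\gamma_1))$.

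**Keywords:** Informative censoring; Minimax estimation; Partial identification; Robust estimation; Tail index.

## 1. Introduction

Large insurance claims and long survival times are often right-censored, and the usual corrections assume that censoring is independent of the quantity being censored. This may be reasonable for most records and false for a few. Some patients leave a study because their health is failing, and some policyholders choose their limits with private knowledge of their risk. We ask how much such a minority can affect inference about the tail.

Let $X$ and $C$ be positive random variables (rvs) with cumulative distribution functions (cdfs) $F$ and $G$. Throughout, $F$ is continuous, $\overline F:=1-F>0$ and $\Lambda:=-\log\overline F$. We observe $n$ independent copies of
$$Z:=\min(X,C),\qquad \delta:=\mathbb I_{\{X\le C\}}.$$
We write $H$ for the cdf of $Z$ and $H^{(j)}(x):=\mathbf P(Z\le x,\delta=j)$. The order statistics are $Z_{1:n}\le\dots\le Z_{n:n}$, with concomitants $\delta_{[i:n]}$. If $X$ and $C$ are independent and of Pareto type, with tail indices $\gamma_1$ and $\gamma_2$, the limiting proportion of uncensored extremes is $p=\gamma_2/(\gamma_1+\gamma_2)$. We set $q:=1-p$ and $\kappa:=q/p$.

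Under independence, Einmahl et al. (2008) estimate $\gamma_1$ by
$$\widehat\gamma_1^{(\mathrm{EFG})}=\frac{\sum_{i=1}^k i\log(Z_{n-i+1:n}/Z_{n-i:n})}{\sum_{i=1}^k\delta_{[n-i+1:n]}}.$$
Estimators based on Kaplan–Meier and Nelson–Aalen integrals were developed by Worms and Worms (2014), Bladt and Rodionov (2023), Meraghni et al. (2025) and Necir et al. (2026). Robust versions using the density power divergence of Basu et al. (1998) are due to Dierckx et al. (2021) and Guesmia et al. (2025). The MDPD estimator of the latter authors solves, in $\gamma$,
$$\sum_{i=1}^k a_{ik}\,f_\gamma\Big(\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}}\Big)=\frac{\alpha\gamma(1+\gamma)}{(1+\alpha+\alpha\gamma)^2},\tag{1.1}$$
where $\alpha>0$ and
$$f_\gamma(y):=(\gamma-y)e^{-\alpha(1+1/\gamma)y},\qquad a_{ik}:=\frac{\delta_{[n-i+1:n]}}{i}\prod_{j=i+1}^k e^{-\delta_{[n-j+1:n]}/j}.$$

Guesmia et al. (2025, Section 4.3) distinguish contamination of $X$, of the pair $(Z,\delta)$, and of $C$. They set the third scheme aside, on the ground that it can destroy independence and leave the estimation problem without a clear meaning. This is the scheme we study. It leaves $F$ untouched, so the target is well defined, and the question is how accurately it can be recovered.

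For unrestricted dependence, $F$ is not identifiable (Tsiatis, 1975), and the compatible marginals are described by Peterson (1976) and Bedford and Meilijson (1997). Slud and Rubinstein (1983) narrow the bounds by restricting a hazard ratio. Stupfler (2019) studies censored extremes when $(X,C)$ has an extreme value copula. Our model is the right-censoring analogue of the *realisable contamination* model of Ma et al. (2024), who treat means and regression coefficients with missing data. Their univariate characterization is a pointwise bound on a density ratio. Under censoring, the clean mechanism is an unknown function, and an integral constraint appears that links different times.

For complete data, minimax rates for the tail index go back to Hall and Welsh (1984), and risk bounds with constants to Drees (2001). Bhattacharya et al. (2019) show that the rate survives the trimming of upper outliers. Our accuracy criterion is that of Huber (1968), and our use of a closest pair of hypotheses follows Donoho (1994). We know of no earlier identification or minimax result for right-censored data in which only a fraction of the censoring is informative.

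Section 2 defines the model and a new estimator. Section 3 states the results and Section 4 concludes. The proofs are in Section 5, and three instrumental lemmas are in Appendix A.

## 2. Contamination of the censoring variable

Let $P_{F,G}$ be the law of $(Z,\delta)$ under independence, where $G$ is any cdf on $(0,\infty]$. A *censored version* of $X$ is any pair $(Z,\delta)$, defined jointly with $X$, such that $0<Z\le X$, with $Z=X$ when $\delta=1$. For $0\le\epsilon<1$, put
$$\mathcal P_\epsilon(F,G):=\big\{(1-\epsilon)P_{F,G}+\epsilon P':\ P'\text{ is the law of a censored version of }X\sim F\big\}.$$
Thus each unit is contaminated with probability $\epsilon$, independently of its lifetime, and a contaminated unit is censored by an arbitrary rule. The sets $\mathcal P_\epsilon(F,G)$ increase with $\epsilon$. The definition allows a tie $C=X$ to be recorded as censored, but the minimax results do not depend on this convention (see the end of Section 5.2).

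Fix $\rho,M>0$ and $p,c\in(0,1)$. Let $Q(s):=\log F^{\leftarrow}(1-e^{-s})$. We assume that $Q$ is locally absolutely continuous on $[1,\infty)$ and that, for some $\gamma_1>0$,
$$\big|\log\{Q'(s)/\gamma_1\}\big|\le Me^{-\rho s}\quad\text{for a.e. }s\ge1.\tag{2.1}$$
This is a uniform von Mises form of the second-order condition, with parameter $-\rho$. Burr and Fréchet laws satisfy it for suitable $\rho$ and $M$. Of the clean censoring law we require only that
$$\overline G\ge c\,\overline F^{\,\kappa}.\tag{2.2}$$
Let $\mathcal D_\epsilon$ be the set of pairs $(F,P)$ such that $F$ satisfies (2.1) and $P\in\mathcal P_\epsilon(F,G)$ for some $G$ satisfying (2.2).

Fix $\omega\in(0,1/2)$ and let $z:=\Phi^{-1}(1-\omega)$, where $\Phi$ is the standard normal cdf. The *minimax accuracy* $\mathcal E_n(\epsilon)$ is the infimum of the numbers $t$ for which some estimator $\widehat\gamma$ satisfies
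$$P^n\{\log(\widehat\gamma/\gamma_1)>t\}\le\omega\quad\text{and}\quad P^n\{\log(\widehat\gamma/\gamma_1)<-t\}\le\omega\qquad\text{for all }(F,P)\in\mathcal D_\epsilon.\tag{2.3}$$

For a sequence $\epsilon_n\to0$, define
$$r_n:=\max\Big\{M^{\frac1{1+2\rho p}}(cn)^{-\frac{\rho p}{1+2\rho p}},\ M^{\frac\kappa{\rho+\kappa}}(\epsilon_n/c)^{\frac\rho{\rho+\kappa}}\Big\}.$$
Define the level $u_n$ by $Me^{-\rho u_n}=r_n$, and set
$$\eta_n:=\frac{\epsilon_ne^{\kappa u_n}}{c\,r_n},\qquad \sigma_n^2:=\frac{e^{u_n/p}}{c\,n\,r_n^2}.\tag{2.4}$$
These measure contamination and sampling noise at level $u_n$, in units of $r_n$. They satisfy $\max(\eta_n,\sigma_n)=1$.

### 2.1. A weighted Hill-type estimator with a pseudo-count

Let $\mathcal V$ be the set of locally integrable $v:\mathbb R\to\mathbb R$ such that
$$v_+(x)+\int_x^yv+v_-(y)\le1\quad\text{for all }x\le y\text{ outside a null set},$$
where $v_\pm:=\max(\pm v,0)$. For integrable $\psi\ge0$, put
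$$m_\pm(\psi):=\frac12\Big(\int\psi\pm\sup_{v\in\mathcal V}\int\psi v\Big).$$
Given a continuous, compactly supported $\psi\ge0$ and a cap $\bar y>0$, let
$$\Lambda_i:=\sum_{j=i+1}^n\frac{\delta_{[n-j+1:n]}}j,\qquad w_i:=\psi(\Lambda_i-u_n)\min\Big\{\frac{e^{\Lambda_i+\kappa u_n}}{cn},\frac{\bar y}i\Big\}.$$
Our estimator is
$$\widehat\gamma_1^{(\psi)}:=\frac{\sum_{i<n}w_i\,i\log(Z_{n-i+1:n}/Z_{n-i:n})}{\sum_{i<n}w_i\,\delta_{[n-i+1:n]}+m_-(\psi)\,\eta_nr_n},\tag{2.5}$$
with the value $1$ if the numerator or denominator vanishes. It is a weighted form of $\widehat\gamma_1^{(\mathrm{EFG})}$ with a nonnegative pseudo-count added to the uncensored observations.

## 3. Identification and minimax accuracy

The first result needs no assumption on the tails.

**Theorem 3.1 (Identification).** *Let $P$ be a law on $(0,\infty)\times\{0,1\}$, let $0\le\epsilon<1$, and put $R:=\overline H/\overline F$. Then $P\in\mathcal P_\epsilon(F,G)$ for some $G$ if and only if $H^{(1)}$ has a density $W\ge0$ with respect to $F$ such that, with $V:=W-R$, for all $0\le x\le y$,*
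$$(R\vee W)(y)\le\min\{1,\ (R\wedge W)(x)+\epsilon\},\tag{3.1}$$
$$V_+(x)+\int_x^yV\,d\Lambda+V_-(y)\le\epsilon.\tag{3.2}$$

At $\epsilon=0$, the theorem gives $V=0$, which is the identity behind the Kaplan–Meier estimator. Formally, at $\epsilon=1$ only the classical restrictions $R\le1$ and $W\le1$ remain. In between, it gives in closed form the smallest fraction of informatively censored units needed to reconcile $F$ with the data.

The Nelson–Aalen estimator targets the hazard $(1+V/R)\,d\Lambda$. Inequality (3.2) allows $V$ to stay at $-\epsilon$ over a long range, whereas $\int V\,d\Lambda$ can never exceed $\epsilon$. Contamination therefore has more room to lower the apparent hazard than to raise it. The pseudo-count in (2.5) corrects for this asymmetry.

**Corollary 3.1 (Fixed contamination).** *Let $P$ arise from independent strict Pareto rvs with indices $\gamma_1$ and $\gamma_2$. For every $\epsilon\in(0,1)$, the tail indices of the Pareto-type laws compatible with $P$, in the sense of Theorem 3.1, fill the half-line $[p\gamma_1,\infty)$.*

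Regular variation alone thus gives no upper bound on the index, and a quantitative condition such as (2.1) is needed. For $h\ge0$, define the convex program
$$I_\eta(h):=\inf_{v\in\mathcal V}\int_{\mathbb R}\Big(2h-2e^{-\rho x}-\eta e^{\kappa x}\{1+v(x)\}\Big)_+^2e^{-x/p}\,dx,\tag{3.3}$$
and let
$$h^*(\eta,\sigma):=\sup\{h\ge0:\ I_\eta(h)\le4z^2\sigma^2\}.$$

**Theorem 3.2 (Exact minimax accuracy).** *Let $\epsilon_n\to0$ and $(\eta_n,\sigma_n)\to(\eta,\sigma)$. Then*
$$\mathcal E_n(\epsilon_n)/r_n\to h^*(\eta,\sigma)\in(0,\infty).$$
*For each $h>h^*(\eta,\sigma)$, there are $\psi$ and $\bar y$ such that $\widehat\gamma_1^{(\psi)}$ satisfies (2.3) with $t=hr_n$ for all large $n$.*

Since $(\eta_n,\sigma_n)$ is bounded, passing to subsequences covers every sequence $\epsilon_n\to0$. There is no restriction on $p$. In the two extreme regimes the constant is explicit. Put $\epsilon_n^\circ:=n^{-(\rho p+q)/(1+2\rho p)}$ and $\phi_a(\ell):=1+(1-e^{-a\ell})/a$.

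**Corollary 3.2 (Explicit constants).** *Let $\epsilon_n\to0$.*

*(i) We have $\mathcal E_n(\epsilon_n)\sim\mathcal E_n(0)$ if and only if $\epsilon_n/\epsilon_n^\circ\to0$. In that case*
$$\frac{\mathcal E_n(\epsilon_n)}{r_n}\to\Big\{\frac{z^2(1+\rho p)(1+2\rho p)}{2\rho^2p^3}\Big\}^{\frac{\rho p}{1+2\rho p}}.$$

*(ii) If $\epsilon_n/\epsilon_n^\circ\to\infty$, then for every $\omega$,*
$$\mathcal E_n(\epsilon_n)\sim(\rho+\kappa)\Big(\frac M\kappa\Big)^{\frac\kappa{\rho+\kappa}}\Big(\frac{\epsilon_n}{c\rho}\Big)^{\frac\rho{\rho+\kappa}}\min_{\ell\ge0}\frac{(1+\ell/2)^{\frac\rho{\rho+\kappa}}\,\phi_{\rho+\kappa}(\ell)^{\frac\kappa{\rho+\kappa}}}{\phi_\kappa(\ell)}.$$

By part (i), the level $\epsilon_n=n^{-1/2}$ costs nothing asymptotically if and only if $p>1/2$.

**Remark (The three schemes).** Take a Pareto law, and a second law obtained by multiplying its hazard by $e^r$ beyond the level $\Lambda=u$, where $r=Me^{-\rho u}$. Both satisfy (2.1), and their total variation distance is $O(re^{-u})$. After censoring with equality in (2.2) for the first law, the distance is $O(re^{-u/p})$. Laws within distance $\epsilon$ have a common Huber contamination (see Chen et al., 2018). Contaminating $X$ therefore costs at least order $\epsilon^{\rho/(\rho+1)}$, and contaminating $(Z,\delta)$ at least order $\epsilon^{\rho/(\rho+1+\kappa)}$. Contaminating $C$ costs $\epsilon^{\rho/(\rho+\kappa)}$. Under weak censoring, that is $\kappa<1$, it is the least harmful of the three.

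The rate can be reached without knowing $\epsilon$.

**Proposition 3.1 (Unknown contamination level).** *There are estimators and a constant $D'$, depending only on $(\omega,\rho,M,p)$, such that for every sequence $\epsilon_n\to0$, (2.3) holds with $t=D'r_n$ for all large $n$.*

We now return to the MDPD estimator. For a law $P$, let $\Lambda_P(x):=\int_0^xdH^{(1)}(y)/\overline H(y-)$, and let $x_u$ be the first point where $\Lambda_P$ reaches $u$. The version of (1.1) with no sampling error is $\Psi_{P,u}(\gamma)=0$, where
$$\Psi_{P,u}(\gamma):=\int_{x_u}^\infty f_\gamma\Big(\log\frac x{x_u}\Big)e^{u-\Lambda_P(x)}\,d\Lambda_P(x)-\frac{\alpha\gamma(1+\gamma)}{(1+\alpha+\alpha\gamma)^2}.$$

**Theorem 3.3 (The MDPD estimator).** *Fix $\alpha,\gamma_1>0$, put $\beta:=\alpha(1+\gamma_1)$, and let $\epsilon_n\to0$.*

*(i) Suppose $p>1/(2+\beta)$. Let $Z_{n-k:n}$ be the first observation at which the Nelson–Aalen cumulative hazard reaches $u_n$. There is a neighborhood $\Gamma$ of $\gamma_1$ such that, along any sequence $(F_n,P_n)\in\mathcal D_{\epsilon_n}$ with index $\gamma_1$, equation (1.1) has a root in $\Gamma$ with probability tending to one. All its roots in $\Gamma$ lie within $O_{\mathbf P}(r_n)$ of $\gamma_1$.*

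*(ii) Suppose $p\le1/(2+\beta)$ and $\epsilon_n>0$. For any levels $u_n'\ge1$, there are $(F_n,P_n)\in\mathcal D_{\epsilon_n}$ with index $\gamma_1$ such that the distance from $\gamma_1$ to the zeros of $\Psi_{P_n,u_n'}$ is not $O(\epsilon_n^{\rho/(\rho+\kappa)})$.*

In the range $p>1/2$ considered by Guesmia et al. (2025), their estimator is therefore rate-optimal against contamination of $C$ for every $\alpha>0$. At $p=0.29$, the value they report for the AIDS data, the condition becomes $\alpha(1+\gamma_1)>1.448\ldots$

## 4. Conclusion

Contamination of the censoring variable leads to a well-posed robustness problem. Its effect on the observable law is described exactly by (3.1) and (3.2), and the second inequality determines the minimax constant for the tail index. The MDPD estimator achieves the optimal rate precisely when its damping is strong enough relative to the censoring.

The estimation results are asymptotic, and we make no claim about finite-sample performance. Attaining the constant uses knowledge of $(\rho,M,p,c,\epsilon)$. Adaptation to $\rho$ is not addressed.

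## 5. Proofs

We drop the index $n$ from $r_n,u_n,\epsilon_n$. The letter $C_0$ denotes a positive constant that may change from line to line. Note that $1/p=1+\kappa$ and $ru\to0$.

### 5.1. Proofs of Theorem 3.1 and Corollary 3.1 (Identification)

Let $K(x):=\int_{(0,x]}dH^{(0)}/\overline F$. Since $F$ is continuous, $dR=-V\,d\Lambda-dK$. Hence (3.2) is equivalent to
$$(R\vee W)(x)\le(R\wedge W)(y)+\epsilon+K(y)-K(x).\tag{5.1}$$

**Step 1: A given censoring law.** Put $B:=(1-\epsilon)\overline G+\epsilon$. We claim that $P\in\mathcal P_\epsilon(F,G)$ if and only if there is a density $W$ with
$$B-\epsilon\le R\wedge W,\qquad R\vee W\le B,\qquad B(x)-B(y)\le K(y)-K(x)\quad(x\le y).\tag{5.2}$$

Suppose $P=(1-\epsilon)P_{F,G}+\epsilon P'$, and let $(Z',\delta')$ be the censored version of $X$ with law $P'$. Then
$$R(x)=(1-\epsilon)\overline G(x)+\epsilon\,\mathbf P(Z'>x\mid X>x),$$
and we may take
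$$W(x)=(1-\epsilon)\overline G(x)+\epsilon\,\mathbf P(\delta'=1\mid X=x).$$
Also $dH^{(0)}\ge(1-\epsilon)\overline F\,dG$. These three facts give (5.2).

Conversely, assume (5.2). The measure $P-(1-\epsilon)P_{F,G}$ has uncensored part $(W-B+\epsilon)\,dF\ge0$ and censored part $d\mu_0:=\overline F\,(dK+dB)\ge0$. Put $d\mu_1:=(B-W)\,dF\ge0$. Then
$$\mu_1(x,\infty)-\mu_0(x,\infty)=\epsilon\overline F(x)-\{\overline H(x)-(1-\epsilon)\overline F(x)\overline G(x)\}=\{B(x)-R(x)\}\overline F(x).\tag{5.3}$$
This is nonnegative and vanishes at $x=0$. So $\mu_0$ and $\mu_1$ have the same mass, and their quantile coupling $(Z,X)$ satisfies $Z\le X$. Give this coupling the label $\delta=0$, and add the uncensored part with $X=Z$ and $\delta=1$. The resulting measure has $X$-marginal $\epsilon F$, which proves the claim.

**Step 2: Eliminating $G$.** Since $B$ is nonincreasing and at most $1$, (5.2) implies (3.1) and (5.1). Conversely, assume (3.1) and (5.1), and define
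$$B(y):=1\wedge\inf_{x\ge0}\big\{(R\wedge W)(x)+\epsilon+(K(x)-K(y))_+\big\}.\tag{5.4}$$
Each function of $y$ inside the infimum is nonincreasing, with decrements bounded by the increments of $K$. The same holds for $B$, which is therefore right-continuous.

Taking $x=y$ gives $B-\epsilon\le R\wedge W$. Using (3.1) for $x\le y$ and (5.1) for $x\ge y$ gives $B\ge R\vee W$, and in particular $B(0)=1$. Finally, $B\ge\epsilon$. Thus $\overline G:=(B-\epsilon)/(1-\epsilon)$ defines a cdf on $(0,\infty]$ satisfying (5.2). ∎

**Step 3: The corollary.** A compatible law $F'$ satisfies $\overline{F'}\ge\overline H$, so its index is at least $p\gamma_1$.

Given $\gamma'\ge p\gamma_1$, let $F'$ equal $F$ up to $x_0$ and have a strict Pareto tail of index $\gamma'$ afterwards. Then $R$ is nonincreasing and $V=0$ up to $x_0$. For $x>x_0$,
$$R(x)=\overline G(x_0)(x/x_0)^{1/\gamma'-1/(p\gamma_1)},\qquad V(x)=(\gamma'/\gamma_1-1)R(x).$$
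Both $\sup|V|$ and the integral of $V_+$ against the cumulative hazard of $F'$ are $O(\overline G(x_0))$. Hence (3.1) and (3.2) hold for large $x_0$. ∎

### 5.2. Proof of Theorem 3.2 (Lower bound)

Fix $0<h<h'<h^*$. By Lemma A.1, $I_\eta(h')<4z^2\sigma^2$ if $\sigma>0$, and $I_\eta(h')=0$ if $\sigma=0$. Let $v^*$ and $g^*$ be the minimizer and residual of that lemma at $h'$. Choose $d>0$ so small that $\vartheta:=1-d$ satisfies
$$\vartheta>c,\qquad h+d\le\vartheta^2e^{-\kappa d}h',\qquad\text{and, if }\sigma>0,\quad e^{d/p}I_\eta(h')<4\vartheta z^2\sigma^2.\tag{5.5}$$

**Step 1: Smoothing the extremal functions.** Define
$$a(x):=\min\{h,(e^{-\rho x}-d)_+\},\qquad \bar v(x):=\frac1d\int_x^{x+d}v^*,$$
$$b_0:=\min\{\vartheta^2\eta e^{\kappa x}\bar v,\ 2(h-a)\},\qquad b_1:=\min\{\vartheta^2\eta e^{\kappa x},\ 2(h-a)-b_0\}\ge0,$$
$$g:=2(h-a)-b_0-b_1=\big(2(h-a)-\vartheta^2\eta e^{\kappa x}(1+\bar v)\big)_+.$$
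The functions $h-a$, $b_0$, $b_1$ and $g$ are bounded and Lipschitz. For some $L$, they vanish on $(-\infty,-L]$ and are constant on $[L,\infty)$, where $a=b_0=0$. Jensen's inequality gives $\bar v\in\mathcal V$. By Lemma A.1(i), $b_0=\vartheta^2\eta e^{\kappa x}v$ for a continuous, compactly supported $v\in\mathcal V$.

If $a(x)<h$ and $x\le y\le x+d$, then (5.5) gives
$$h-a(x)\le h+d-e^{-\rho x}\le\vartheta^2e^{\kappa(x-y)}(h'-e^{-\rho y}).$$
It follows that
$$2(h-a(x))-\vartheta^2\eta e^{\kappa x}\{1+v^*(y)\}\le g^*(y).$$
This inequality is trivial if $a(x)=h$. Averaging over $y$ gives $g(x)\le d^{-1}\int_x^{x+d}g^*$, and so
$$\int g^2e^{-x/p}\,dx\le e^{d/p}I_\eta(h').\tag{5.6}$$

**Step 2: Two hypotheses.** We specify laws on $[1,\infty)$ by the hazard rate of their logarithm at $t\ge0$, and write $x=t-u$. The true laws $F_0,F_1$ have hazards
$$\lambda_0=e^{ra(x)},\qquad\lambda_1=e^{r(2h-a(x))}.$$
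The apparent laws $F_0^\circ,F_1^\circ$ have hazards
$$\lambda_0^\circ=\lambda_0e^{rb_0(x)},\qquad\lambda_1^\circ=\lambda_1e^{-rb_1(x)}=\lambda_0^\circ e^{rg(x)}.$$
Let $G^\circ$ be a continuous cdf with $\overline{G^\circ}(e^t)=(c/\vartheta)e^{-\kappa t}$ for $t\ge0$, and put $P_j:=P_{F_j^\circ,G^\circ}$.

The tail indices of $F_0$ and $F_1$ are $1$ and $e^{-2hr}$. For both, the left side of (2.1) at $s=\int_0^t\lambda_j$ equals
$$ra(x)\le\frac h{h+d}Me^{-\rho t}.$$
It vanishes for $t\ge u+L$, while $s=t+o(1)$ uniformly for $t\le u+L$. Hence (2.1) holds for large $n$.

**Step 3: Membership in $\mathcal D_\epsilon$.** We apply Lemma A.2 to $(F_j,P_j)$. For $t>0$, the functions $R_j$ and $W_j$ have logarithmic derivatives $-\kappa+O(r)$, so they are nonincreasing. Below the support of $F_j$ we take $W_j=R_j$. Since $b_0$ has compact support and $b_1$ is bounded and nonnegative, $dF_j^\circ/dF_j\ge1-O(r)\ge\vartheta$.

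It remains to check (3.2). If $\eta=0$, then $V_j=0$. Suppose $\eta>0$. On $|x|\le L$ we have $R_j=(c/\vartheta)e^{-\kappa t}(1+O(r))$, and (2.4) gives
$$V_0=R_0(e^{rb_0}-1)=\epsilon\{\vartheta v(x)+o(1)\},\qquad 0\le-V_1\le R_1rb_1\le\epsilon\{\vartheta+o(1)\}.$$
Outside this window $V_0=0$. The function $V_1$ vanishes to its left, and $|V_1|$ decreases to its right. So in both cases the left side of (3.2) is at most $\epsilon\{\vartheta+o(1)\}$.

Lemma A.2 now gives $P_j\in\mathcal P_\epsilon(F_j,G_j)$ with $\overline G_j\ge\vartheta\,\overline{G^\circ}\ge c\overline F_j^{\,\kappa}$, the last inequality because $\lambda_j\ge1$. Thus $(F_j,P_j)\in\mathcal D_\epsilon$.

**Step 4: Testing.** If $\sigma=0$, then $g\equiv0$ by (5.6), so $P_0=P_1$.

Let $\sigma>0$. On the $t$ scale, let $N$ count the uncensored observations and let $Y$ be the number at risk. Then
$$\log\frac{dP_1^n}{dP_0^n}=\int rg\,(dN-Y\lambda_0^\circ dt)-\int(e^{rg}-1-rg)\,Y\lambda_0^\circ\,dt.$$
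Under $P_0$, we have $\mathbf EY(t)=n(c/\vartheta)e^{-t/p}(1+o(1))$ uniformly in $t$. The first term is centered, and its variance tends to
$$\varsigma^2:=\frac1{\vartheta\sigma^2}\int g^2e^{-x/p}dx<4z^2,$$
by (5.5) and (5.6). The second integral has mean tending to $\varsigma^2/2$.

Both are sums of $n$ independent terms. With $T:=\log Z$, these terms vanish unless $T>u-L$, and are then bounded by $C_0r(1+T-u+L)$ and $C_0r^2(1+T-u+L)$ respectively. Since $nr^2e^{-u/p}=O(1)$, the third absolute moments in the first sum add up to $O(r)$, and the second sum has variance $O(r^2)$. By Lyapunov's theorem, the log-likelihood ratio converges in law to $\mathcal N(-\varsigma^2/2,\varsigma^2)$. The smallest sum of errors of a test is therefore
$$\mathbf E_0\min(1,dP_1^n/dP_0^n)\to2\Phi(-\varsigma/2)>2\omega.$$

If an estimator satisfied (2.3) with $t<hr$, the test $\mathbb I_{\{\widehat\gamma<e^{-hr}\}}$ would have error sum at most $2\omega$. This is impossible for large $n$, whether $\sigma=0$ or $\sigma>0$. Hence $\liminf\mathcal E_n(\epsilon_n)/r_n\ge h^*$. ∎

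*Ties.* Step 3 also works with $\epsilon':=\epsilon(1+\vartheta)/2$ in place of $\epsilon$. The resulting $G_j$ is positive on $[1,\infty)$, since $(1-\epsilon')\overline G_j\le R_j\le c/\vartheta$ there. Repeat Step 1 of Section 5.1 with this $G_j$ and with $\epsilon$. Then $B-R\ge(\epsilon-\epsilon')G_j>0$ in (5.3). As $\mu_1$ has no atoms, the coupling has $Z<X$ almost surely. The lower bound therefore holds when ties are forbidden.

### 5.3. Proof of Theorem 3.2 (Upper bound)

**Step 1: Choice of the weight.** Fix $h>h_0>h^*$, so that $I:=I_\eta(h_0)>4z^2\sigma^2$. Let $g^*$ be the residual of Lemma A.1 at $h_0$, and put $\psi^*:=g^*e^{-x}$. We have
$$0\le g^*\le2(h_0-e^{-\rho x})_+,$$
so $\psi^*$ is supported in $[x_0,\infty)$, where $e^{-\rho x_0}=h_0$.

Take $\bar y\ge\max\{e^{-\kappa x_0},\eta/(h-h_0)\}$. Let $\mathcal Y$ be the set of measurable functions $y$ with $e^{-\kappa x}\le y(x)\le\bar y$ on $[x_0,\infty)$. Define
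$$\mathsf D(\psi,y):=\int\psi y\,(h_0-e^{-\rho x})\,dx-\eta\,m_+(\psi),\qquad \mathsf S(\psi,y):=\int\psi^2y\,e^x\,dx.$$
By Lemma A.1(ii), $2\mathsf D(\psi^*,e^{-\kappa x})=\mathsf S(\psi^*,e^{-\kappa x})=I$. For $y\in\mathcal Y$, it follows that $\mathsf S(\psi^*,y)\ge I$ and
$$2\mathsf D(\psi^*,y)-\mathsf S(\psi^*,y)=\int\psi^*(y-e^{-\kappa x})(2h_0-2e^{-\rho x}-g^*)\,dx\ge0.$$
Hence, for all $y\in\mathcal Y$,
$$\mathsf D(\psi^*,y)-z\sigma\sqrt{\mathsf S(\psi^*,y)}\ge\sqrt I\,(\sqrt I/2-z\sigma)>0.$$

Approximate $\psi^*$, in $L^1(dx)$ and $L^2(e^xdx)$, by a continuous $\psi\ge0$ with compact support in $[x_0,\infty)$. The functional $m_+$ is Lipschitz in $L^1$ and the members of $\mathcal Y$ are uniformly bounded. We can therefore arrange that, for some $d>0$,
$$\mathsf D(\psi,y)\ge z\sigma\sqrt{\mathsf S(\psi,y)}+d\qquad\text{for all }y\in\mathcal Y.\tag{5.7}$$

**Step 2: Expansion of the estimator.** Take any sequence $(F_n,P_n)\in\mathcal D_\epsilon$. We use the scale $s=\Lambda(\cdot)=u+x$ and the notation of Lemma A.3. The weight
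$$w(s):=\psi(\widehat\Lambda(s-)-u)\min\big\{e^{\widehat\Lambda(s-)+\kappa u}/(cn),\ \bar y/Y(s)\big\}$$
is predictable. For a fixed large $L$, it vanishes outside $|x|\le L$ with probability tending to one, and we restrict all integrals to this window. Then
$$\widehat\gamma_1^{(\psi)}=\frac{\int wYQ'\,ds}{\int w\,dN+m_-(\psi)\eta_nr}.$$

Put
$$y_n:=\min\{Re^{\kappa u}/c,\ \bar y\},\qquad \chi_n:=y_n\,c\,e^{-\kappa u}/R\in(0,1].$$
Then $\chi_n=1$ wherever $y_n<\bar y$. By (2.2) and (5.2), $y_n$ is bounded away from zero on the window, and on the support of $\psi$ it is within $o(1)$ of a member of $\mathcal Y$. By (3.2) and Lemma A.1(i), $V=\epsilon v_n(x)$ on the window for some $v_n\in\mathcal V$.

Lemma A.3 and (2.4) give, uniformly for a.e. $x$ in the window,
$$wY=\psi y_n+o_{\mathbf P}(1),\qquad\frac VR=\eta_nr\,\frac{v_n\chi_n}{y_n},\qquad\frac1Y=(1+o_{\mathbf P}(1))\,\sigma_n^2r^2e^x\frac{\chi_n}{y_n}.\tag{5.8}$$
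Let $A_n:=\int wY\,ds=\int\psi y_n+o_{\mathbf P}(1)$, and note that $\int\psi y_n$ is bounded away from $0$ and $\infty$. By (2.1),
$$\Big|\gamma_1^{-1}\int wYQ'\,ds-A_n\Big|\le r\Big\{\int\psi y_ne^{-\rho x}dx+o_{\mathbf P}(1)\Big\}.\tag{5.9}$$
With $\xi_n:=r^{-1}\int w\,d\mathbb M$, the denominator of the estimator equals
$$A_n+r\Big\{\eta\Big(\int\psi\chi_nv_n+m_-(\psi)\Big)+\xi_n+o_{\mathbf P}(1)\Big\}.\tag{5.10}$$
Since $v_n\ge-1$, we have $|\int\psi v_n+m_-(\psi)|\le m_+(\psi)$. The choice of $\bar y$ then yields
$$\eta\Big|\int\psi\chi_nv_n+m_-(\psi)\Big|\le\eta\,m_+(\psi)+\eta\int_{\{y_n=\bar y\}}\psi\le\eta\,m_+(\psi)+(h-h_0)\int\psi y_n.\tag{5.11}$$

**Step 3: The Gaussian term.** The martingale defining $\xi_n$ has jumps bounded by $C_0e^{u/p}/(nr)=O(r)$. By (5.8), its predictable variation is $\varsigma_n^2+o_{\mathbf P}(1)$, where
$$\varsigma_n^2:=\sigma^2\int\psi^2y_n\chi_ne^xdx\le\sigma^2\,\mathsf S(\psi,y_n)$$
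is deterministic and bounded. Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) states that such martingales, with uniformly vanishing jumps and predictable variation converging in probability to a constant, are asymptotically normal. So $\xi_n$ converges in law to $\mathcal N(0,\varsigma^2)$ along any subsequence on which $\varsigma_n\to\varsigma$.

Combining (5.9)–(5.11), for either sign,
$$\pm\frac{\int\psi y_n}{r}\log\frac{\widehat\gamma_1^{(\psi)}}{\gamma_1}\le h\int\psi y_n-\mathsf D(\psi,y_n)\mp\xi_n+o_{\mathbf P}(1).$$
By (5.7), each error probability at radius $hr$ is at most $\mathbf P(\mp\xi_n>z\varsigma_n+d/2)+o(1)$. As $\varsigma_n$ is bounded, the upper limit of this quantity is strictly below $\omega$. The sequence $(F_n,P_n)$ was arbitrary, so (2.3) holds with $t=hr_n$ for all large $n$. ∎

### 5.4. Proofs of Corollary 3.2 and Proposition 3.1

**Part (i).** The substitution $e^{-\rho x}=hy$ gives
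$$I_0(h)=\frac{8\rho^2p^3}{(1+\rho p)(1+2\rho p)}\,h^{2+1/(\rho p)}.$$
This yields the stated value of $h^*(0,1)$. Together with Theorem 3.2 for $\epsilon\equiv0$, it also shows that $\mathcal E_n(0)/r_n\to h^*(0,\sigma)$ whenever $\sigma_n\to\sigma$.

If $\eta>0$, the choice $v=0$ gives $I_\eta(h)<I_0(h)$ for $h>0$, so $h^*(\eta,\sigma)>h^*(0,\sigma)$ by Lemma A.1(iii). Thus $\mathcal E_n(\epsilon_n)\sim\mathcal E_n(0)$ if and only if $\eta_n\to0$, which is equivalent to $\epsilon_n/\epsilon_n^\circ\to0$.

**Part (ii).** Here $(\eta,\sigma)=(1,0)$. Put $v_h(x):=2(h-e^{-\rho x})e^{-\kappa x}-1$, which is positive on a bounded, possibly empty, interval. Since the infimum in (3.3) is attained, $I_1(h)=0$ if and only if some $v\in\mathcal V$ dominates $v_h$. By Lemma A.1(i), this holds if and only if $(v_h)_+\in\mathcal V$. Because $v_h\le0$ outside an interval, the latter is equivalent to
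$$v_h(x)+\int_x^{x+\ell}v_h\le1\qquad\text{for all }x\in\mathbb R,\ \ell\ge0.$$
After integration, this reads
$$h\,\phi_\kappa(\ell)\le(1+\ell/2)\,e^{\kappa x}+\phi_{\rho+\kappa}(\ell)\,e^{-\rho x}.$$
The result follows from
$$\min_x(A_1e^{\kappa x}+A_2e^{-\rho x})=(\rho+\kappa)(A_1/\rho)^{\rho/(\rho+\kappa)}(A_2/\kappa)^{\kappa/(\rho+\kappa)}.\qquad∎$$

**The proposition.** Let $\widehat x_j$ be the first observation at which the Nelson–Aalen cumulative hazard reaches $j$, and put $\widetilde\gamma_j:=\log(\widehat x_{j+1}/\widehat x_j)$. Let $\Delta:=\sup_{s\le u+2}|\widehat\Lambda(s)-s|$. By Lemma A.3, there is $D_0=D_0(\omega,p)$ such that $\Delta\le D_0r\le1/4$ with probability at least $1-\omega$ for large $n$. On this event, (2.1) gives, for $2\le j\le u$,
$$|\log(\widetilde\gamma_j/\gamma_1)|\le Me^{-\rho(j-1)}+4\Delta\le De^{-\rho j},\qquad D:=M(e^\rho+4D_0).$$

We now use a rule in the style of Lepski (1991). Intersect the intervals $[\log\widetilde\gamma_j\pm De^{-\rho j}]$, $j=2,3,\dots$, for as long as they are defined and the intersection is nonempty. Take as $\log\widehat\gamma$ the midpoint of the last intersection, or $0$ if there is none. On the event above, the procedure reaches $j=\lfloor u\rfloor$. Its error is then at most $2De^{-\rho\lfloor u\rfloor}\le2De^\rho r/M$. ∎

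### 5.5. Proof of Theorem 3.3 (The MDPD estimator)

The condition $p>1/(2+\beta)$ is equivalent to $\kappa<1+\beta$. Direct calculation gives
$$\int_0^\infty f_\gamma(\gamma x)e^{-x}dx=\frac{\alpha\gamma(1+\gamma)}{(1+\alpha+\alpha\gamma)^2},\qquad f'_{\gamma_1}(\gamma_1x)=(\beta x-1-\beta)e^{-\beta x}.\tag{5.12}$$

**Step 1: Part (i).** Since $1/(2p)=(1+\kappa)/2$, we can choose $\beta'\in(0,\beta)$ and $\nu$ with
$$\max\{\kappa,1/(2p)\}<\nu<1+\beta'.$$
For $\gamma$ in a small neighborhood $\Gamma$ of $\gamma_1$ and $y\ge0$, we have $|f_\gamma(y)|+|f'_\gamma(y)|\le C_0e^{-\beta'y/\gamma_1}$.

Let $\tau:=\Lambda(Z_{n-k:n})$ and $\widehat S(s):=\exp\{\widehat\Lambda(\tau)-\widehat\Lambda(s)\}$, and let $s_n$ be as in Lemma A.3. That lemma gives $\tau=u+O_{\mathbf P}(r)$. Since $re^{\nu(s-u)}\le1$ for $s\le s_n$, it also gives, uniformly on $[\tau,s_n]$,
$$\widehat S(s)=e^{-(s-\tau)}\{1+O_{\mathbf P}(r)e^{\nu(s-\tau)}\},\qquad 1/Y(s)=O_{\mathbf P}(r)e^{\nu(s-\tau)}.\tag{5.13}$$

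The left side of (1.1) is
$$\int_{(\tau,\infty)}f_\gamma(Q(s)-Q(\tau))\,\widehat S(s-)\,d\widehat\Lambda(s).$$
The measure $\widehat S(s-)\,d\widehat\Lambda(s)$ has a density between $1$ and $1+1/Y(s)\le2$ with respect to $-d\widehat S$. We make four replacements, all uniform in $\gamma\in\Gamma$.

1. By (2.1), $Q(s)-Q(\tau)=\gamma_1(s-\tau)+O_{\mathbf P}(r)$ uniformly in $s\ge\tau$. Replacing the argument of $f_\gamma$ by $\gamma_1(s-\tau)$ costs $O_{\mathbf P}(r)$.
2. Discarding $s>s_n$ costs $O_{\mathbf P}(e^{-(1+\beta')(s_n-u)})=o_{\mathbf P}(r)$.
3. Replacing the measure by $-d\widehat S$ costs $O_{\mathbf P}(r)\int_{(\tau,s_n]}e^{(\nu-\beta')(s-\tau)}\,d(-\widehat S)$. This is $O_{\mathbf P}(r)$, by integration by parts, (5.13) and $\nu-\beta'<1$.
4. Replacing $\widehat S(s)$ by $e^{-(s-\tau)}$ costs $O_{\mathbf P}(r)$ for the same reasons. Restoring the range $s>s_n$ then costs $o_{\mathbf P}(r)$.

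The difference between the two sides of (1.1) is therefore $\Psi(\gamma)+O_{\mathbf P}(r)$, uniformly on $\Gamma$, where
$$\Psi(\gamma):=\int_0^\infty\{f_\gamma(\gamma_1x)-f_\gamma(\gamma x)\}e^{-x}dx.$$
We have $\Psi(\gamma_1)=0$ and, by (5.12), $\Psi'(\gamma_1)=(1+\beta^2)/(1+\beta)^3>0$. Shrink $\Gamma$ so that $\Psi'$ is bounded below on it by a positive constant. The intermediate value theorem gives a root with probability tending to one, and every root in $\Gamma$ is within $O_{\mathbf P}(r)$ of $\gamma_1$.

**Step 2: Part (ii), low thresholds.** Now write $r:=\epsilon^{\rho/(\rho+\kappa)}$ and $u:=u_n'$. The function $\Psi_{P,u}$ is Lipschitz near $\gamma_1$, uniformly in $P$ and $u$. It thus suffices to obtain $|\Psi_{P,u}(\gamma_1)|/r\to\infty$ along a subsequence. We may assume that either $e^{-\rho u}/r\to\infty$ or $e^{-\rho u}=O(r)$.

In the first case, choose $t\to0$ with $t/r\to\infty$ and $t\le Me^{-\rho(u+1)}$. Take no contamination, and $Q'=\gamma_1\exp(t\,\mathbb I_{[u,u+1]})$. By (5.12),
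$$\frac{\Psi_{P,u}(\gamma_1)}{\gamma_1t}\to-\int_0^1\!\int_y^\infty(1+\beta-\beta x)e^{-(1+\beta)x}\,dx\,dy.$$
For $y\le1$, the inner integral is at least $e^{-(1+\beta)y}/(1+\beta)^2$. The limit is therefore nonzero.

**Step 3: Part (ii), high thresholds.** In the second case, $re^{-\kappa u}=O(\epsilon)$. Let $F$ be strict Pareto with index $\gamma_1$, and work on the scale $s$. Put $t:=c_0r$, $\theta_0:=\min\{\kappa/2,\log(1/c)\}$ and
$$\theta(s):=\min\{t\,(e^{\kappa(s-u)}-1)_+,\ \theta_0\}.$$
Let $F^\circ$ have hazard $e^{-\theta(s)}$, let $\overline{G^\circ}=e^{-\kappa s}$, and take $P=P_{F^\circ,G^\circ}$.

Then $R$ and $W=Re^{-\theta}$ are nonincreasing, $V\le0$, and $dF^\circ/dF\ge c$. Until $\theta$ reaches $\theta_0$, we have $R\le C_0e^{-\kappa s}$ and so $|V|\le C_0te^{-\kappa u}$. Afterwards $|V|$ decreases. For a small fixed $c_0$ we get $|V|\le\epsilon$, and Lemma A.2 shows that $(F,P)\in\mathcal D_\epsilon$.

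The apparent survival function of the excess is $S(x)=e^{-x}\exp\int_u^{u+x}(1-e^{-\theta})$. Integration by parts and (5.12) give
$$\Psi_{P,u}(\gamma_1)=\gamma_1\int_0^\infty(\beta x-1-\beta)\,e^{-\beta x}\{S(x)-e^{-x}\}\,dx.$$
The integral over $x\le2+2/\beta$ is $O(t)$. Beyond this point the integrand is nonnegative, and up to $x=\kappa^{-1}\log(\theta_0/t)$ it is at least $C_0^{-1}te^{(\kappa-1-\beta)x}$. Since $\kappa\ge1+\beta$,
$$\Psi_{P,u}(\gamma_1)\ge C_0^{-1}t\log(1/t)-O(t),$$
and hence $\Psi_{P,u}(\gamma_1)/r\to\infty$. ∎

## Appendix A: Instrumental results

**Lemma A.1.** *(i) The set $\mathcal V$ is convex and closed under a.e. convergence, and its members satisfy $|v|\le1$ a.e. It is stable under multiplication by the indicator of an interval, and under $v\mapsto\min(v,f)$ for measurable $f\ge0$.*

*(ii) For $h>0$, the infimum in (3.3) is attained at a compactly supported $v^*$. Define the residual $g^*:=(2h-2e^{-\rho x}-\eta e^{\kappa x}(1+v^*))_+$ and put $\psi^*:=g^*e^{-x}$. Then*
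$$I_\eta(h)=2\int\psi^*e^{-\kappa x}(h-e^{-\rho x})\,dx-2\eta\,m_+(\psi^*).$$

*(iii) The function $I_\eta$ is finite, convex and nondecreasing, with $I_\eta(0)=0$. If $(\eta,\sigma)\ne(0,0)$, then $0<h^*<\infty$, and $I_\eta(h)\le4z^2\sigma^2h/h^*$ for $h\le h^*$.*

*Proof.* (i) Taking $x=y$ gives $|v|\le1$. The defining expression is convex in $v$ and passes to bounded a.e. limits. For restriction to an interval, let $x$ or $y$ tend to an endpoint from inside. Taking the minimum with $f\ge0$ lowers $v_+$ and $\int v$, and leaves $v_-$ unchanged.

(ii) If $\eta=0$, take $v^*=0$. Otherwise, $J:=\{x:2h-2e^{-\rho x}>\eta e^{\kappa x}\}$ is a bounded interval, and replacing $v$ by $v\mathbb I_J$ does not increase the objective. A continuous convex functional attains its minimum on a closed bounded convex subset of $L^2(J)$, which gives $v^*$.

Differentiating the objective in the direction $v-v^*$ gives $\eta\int\psi^*(v-v^*)\le0$ for all $v\in\mathcal V$. Hence $\eta\int\psi^*(1+v^*)=2\eta\,m_+(\psi^*)$. Substitute this in
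$$I_\eta(h)=\int g^*\{2h-2e^{-\rho x}-\eta e^{\kappa x}(1+v^*)\}e^{-x/p}dx.$$

(iii) The objective is finite, nondecreasing in $h$, jointly convex in $(h,v)$, and zero at $h=0$. Since $v\le1$, we have $I_\eta(h)\to\infty$ as $h\to\infty$. If $\eta>0$, then $J$ is empty for small $h$, and $I_\eta(h)=0$ there. The remaining claims follow by convexity. ∎

**Lemma A.2.** *Let $P=P_{F^\circ,G^\circ}$, where $G^\circ$ is continuous, $F^\circ\ll F$, and $dF^\circ/dF\ge\vartheta$ for some $\vartheta\in(0,1]$. Suppose that*
$$R=\overline{G^\circ}\,\overline{F^\circ}/\overline F\qquad\text{and}\qquad W=\overline{G^\circ}\,dF^\circ/dF$$
*are nonincreasing and at most $1$, and that (3.2) holds. Then $P\in\mathcal P_\epsilon(F,G)$ for some $G$ with $\overline G\ge\vartheta\,\overline{G^\circ}$.*

*Proof.* For $x\le y$, we have $(R\vee W)(y)-(R\wedge W)(x)\le|V(x)|\le\epsilon$, so (3.1) holds. Since $\overline{F^\circ}\ge\vartheta\overline F$, we have $R\wedge W\ge\vartheta\,\overline{G^\circ}$ and $dK\ge\vartheta\,dG^\circ$. Each term in the infimum in (5.4) is therefore at least $\epsilon+\vartheta\,\overline{G^\circ}(y)$. The cdf $G$ constructed there has the required property. ∎

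For the last lemma, let $(F_n,P_n)\in\mathcal D_{\epsilon_n}$ with $\epsilon_n\to0$, and transform the observations by $s=\Lambda(\cdot)$. Almost surely this does not change the rank of any uncensored observation. Let $Y(s)$ be the number at risk and $N(s)$ the number of uncensored observations up to $s$. Put $\widehat\Lambda:=\int dN/Y$. Since $dH^{(1)}/\overline H=(W/R)\,ds$, the process
$$\mathbb M(s):=N(s)-\int_0^sY\,(1+V/R)$$
is a martingale in the observed filtration, with predictable variation $\int_0^sY(1+V/R)$.

**Lemma A.3.** *Let $\nu>\max\{\kappa,1/(2p)\}$ and $s_n:=u+\nu^{-1}\log(1/r)$. Then $\mathbf EY(s)\ge(1-\epsilon)r^{-2}e^{-(s-u)/p}$, and*
$$\sup_{s\le s_n}\Big|\frac{Y(s)}{\mathbf EY(s)}-1\Big|=o_{\mathbf P}(1),\qquad\sup_{s\le s_n}e^{-\nu(s-u)_+}|\widehat\Lambda(s)-s|=O_{\mathbf P}(r).$$
*Both bounds are uniform over $\mathcal D_{\epsilon_n}$, and the constants in the second depend only on $p$ and $\nu$.*

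*Proof.* By (2.2) and (5.2), $R\ge(1-\epsilon)ce^{-\kappa s}$ and $|V|\le\epsilon$. As $\eta_n,\sigma_n\le1$, this gives the bound on $\mathbf EY$ and
$$|V|/R\le re^{\kappa(s-u)}/(1-\epsilon).$$
By the choice of $\nu$, $n\overline H(s_n)\to\infty$ and $\sup_{s\le s_n}|V|/R\to0$.

The process $Y(s+)/\{n\overline H(s)\}$ is a martingale with mean one and variance at most $1/\{n\overline H(s)\}$. Doob's inequality gives the first limit.

On the event $Y(s_n)>0$, for $s\le s_n$,
$$\widehat\Lambda(s)-s=\int_0^s\frac VR+\int_0^s\frac{\mathbb I_{\{Y>0\}}}{Y}\,d\mathbb M.$$
The first term is at most $C_0re^{\kappa(s-u)}$ in absolute value. A binomial rv $Y$ satisfies $\mathbf E(\mathbb I_{\{Y>0\}}/Y)\le2/\mathbf EY$, so the second term has second moment at most $C_0r^2e^{(s-u)/p}$. Apply Doob's inequality on $[0,\min(u+j,s_n)]$ for $j=1,2,\dots$, and use $\sum_je^{-2\nu(j-1)+j/p}<\infty$. ∎
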